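# Loss systems in a random environment: a sharp threshold for approximate product form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krenzler and Daduna studied an $M/M/1/\infty$ queue whose departures move an environment and which is frozen while that environment is in a blocking state. With constant rates and load $\rho<1$, the stationary queue length of an ergodic system is geometric and independent of the environment. We keep the service rate constant and ask whether this remains approximately true, uniformly over all environments, when the arrival rate depends slightly on the queue length.

In general it does not. Raise the arrival rate by an arbitrarily small amount at one sufficiently large queue length. Then suitable finite environments keep the queue almost always empty, keep it almost always above a prescribed level, or put the steady state at total variation distance almost one from the product of its marginals.

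For the arrival rates $\lambda(1+\kappa/(n+N)^2)$ with $\kappa>0$ we find the exact boundary. The distance from product form tends to zero as $N\to\infty$, uniformly over environments, if and only if $\kappa<1/(8(1-\rho))$. The constant comes from Hardy's inequality.

## 1 Introduction

Inventories, repair facilities and finite downstream buffers can all be treated as the environment of a queue. Service completions change the environment, and in some of its states the environment stops both service and arrivals. Krenzler and Daduna [10] call such models loss systems. For a constant arrival rate they prove that the steady state has product form. They also stress a strong insensitivity: as long as the system stays ergodic, no environment can alter the queue length distribution.

Arrival rates are seldom exactly constant, so one would like an approximate version of this theorem. Since the exact theorem holds for every environment, its natural extension is an error bound that does not depend on the environment. Two examples show how far such an extension can go. In both, the service rate is a constant $\mu>\lambda$, and $\rho=\lambda/\mu$.

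**Introductory example (i): One raised rate.** Customers arrive at rate $\lambda(1+\varepsilon)<\mu$ when exactly $N$ are present, where $\varepsilon>0$, and at rate $\lambda$ otherwise. Without an environment, the queue length is within $\varepsilon\rho^{N+1}$ of geometric in total variation. With an environment, the possible error tends to its maximal value as $N\to\infty$. For large $N$, a finite environment can hold the queue above any level fixed in advance, with probability close to one (Theorem 2.4).

**Introductory example (ii): Slight discouragement.** Customers arrive at rate $\lambda(1+\kappa/(n+N)^2)$ when $n$ are present, where $\kappa>0$ and $N$ is large. Put
$$\kappa_c:=\frac1{8(1-\rho)}.$$
If $\kappa<\kappa_c$, the queue length is nearly geometric given any state of any environment for which the system is ergodic. If $\kappa\ge\kappa_c$, some finite environment keeps the queue almost always empty, however large $N$ is (Theorem 2.2).

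Section 2 describes the model, reduces the problem to conditioning the queue on its past departures, and states the results. Section 3 proves the uniform bound. Section 4 constructs the counterexamples. There, conditioning on a long periodic train of departures changes the geometric decay rate of the queue length a little. Repeating this with slowly changing periods changes it a lot. Section 5 collects auxiliary estimates.

**Related work:** The exact product form criterion is [10, Theorem 2.5]. Example 2.11 there shows that a non-constant arrival rate can violate the criterion, but does not measure the violation. Otten, Krenzler, Daduna and Kruse [13] extend the criterion to environments whose dynamics depend on the queue length. They also give ergodicity conditions for non-separable systems, and throughput bounds in particular models. For another class of interactive environments see [2]. We know of no earlier perturbation bound or counterexample concerning uniformity over environments.

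The independence of the queue length from past departures in the $M/M/1$ queue is due to Burke [4]. Conditioning a queue on its departures is a classical filtering problem [3, 11].

Our counterexamples rest on pinning of a random walk. It is well known that inverse square potentials are the borderline case for pinning near a fixed wall [12]; see [6] for criteria for general multi-level potentials. Our test function in Lemma 4.3 is adapted from Kneser's classical oscillation criterion. In our problem the wall moves, because it is the cumulative departure process, and the upper bound must hold for all its possible motions. The accumulation of small changes of slope has an analogue in the failure of Lipschitz estimates for Hamilton–Jacobi equations with rough coefficients [5].

**Notations and conventions:**

- Measures on $\mathbb N_0=\{0,1,\dots\}$ or $\mathbb Z$ are row vectors. Inequalities between them are entrywise.
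- $\delta_n$ is the unit mass at $n$, $\bar p(n):=\sum_{i\ge n}p(i)$, and $e_y(n):=y^n$.
- $d(p,q):=\frac12\|p-q\|_1$ is the total variation distance.
- $\xi_0(n):=(1-\rho)\rho^n$ is the geometric distribution.
- $C$ denotes a finite positive constant that may change from line to line.

## 2 The exponential model

### 2.1 The loss system

The environment has a countable state space $K$, partitioned into working states $K_W$ and blocking states $K_B$. It is specified by a generator $V$ and a stochastic matrix $R$. The process $Z=(X,Y)$ on $\mathbb N_0\times K$ has the transitions
$$
\begin{aligned}
(n,k)&\to(n+1,k)&&\text{at rate }\lambda(n),&&k\in K_W,\\
(n,k)&\to(n-1,l)&&\text{at rate }\mu R(k,l),&&k\in K_W,\ n>0,\\
(n,k)&\to(n,l)&&\text{at rate }V(k,l),&&l\ne k.
\end{aligned}
$$
This is the model of [10, Section 2.1] with a constant service rate.

**Overall Assumption.** $\lambda(n)=\lambda(1+\varepsilon_n)$ with $\lambda>0$, $\varepsilon_n\ge0$ and $\bar\lambda:=\sup_n\lambda(n)<\mu$.

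The queue without environment then has the stationary distribution
$$\xi(n)=\xi(0)\prod_{i<n}\frac{\lambda(i)}\mu .$$
We call an environment *admissible* if $Z$ is irreducible, non-explosive and positive recurrent. Let $\pi$ be the steady state, $\pi_X$ and $\theta$ its marginals, and $\pi_k$ the conditional distribution of $X$ given $Y=k$. The distance from product form is
$$\Delta(\pi):=d(\pi,\pi_X\otimes\theta)=\sum_k\theta(k)\,d(\pi_k,\pi_X).$$

### 2.2 Attainable steady state distributions

Define bounded operators $A$ and $S$ on $\ell^1(\mathbb N_0)$ by
$$(pA)(n)=1_{[n>0]}\lambda(n-1)p(n-1)-\lambda(n)p(n)+1_{[n=0]}\mu p(0),\qquad (pS)(n)=p(n+1).$$
The generator of the queue without environment is $(A-\mu I)+\mu S$, and the last term accounts for departures. A *word* with $m$ departures and duration $t=t_0+\dots+t_m$ is a product
$$W=e^{t_0A}Se^{t_1A}S\cdots Se^{t_mA},\qquad t_i\ge0.$$

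The entries of a word are integrals over paths. A path from $y$ to $x$ steps down at the $m$ prescribed times, steps up at $j=x+m-y$ arrival times, and stays non-negative. Then $W(y,x)$ is the integral, over the ordered arrival times, of the weight
$$\prod_{\text{arrivals }s}\lambda(X(s-))\cdot\exp\Big(\int_0^t\big(\mu1_{[X(s)=0]}-\lambda(X(s))\big)\,ds\Big).\tag{2.1}$$

Let $\mathcal F$ be the closure in $\ell^1$ of the set of all vectors $\xi W/\|\xi W\|_1$. These vectors are the distributions of the queue length given a finite record of departures.

**Proposition 2.1.**

**(a)** For every admissible environment, each $\pi_k$ lies in the closed convex hull of $\mathcal F$.

**(b)** Let $p_1,\dots,p_r\in\mathcal F$, let $\alpha_1,\dots,\alpha_r>0$ sum to one, and let $\eta>0$. There is a finite admissible environment with $K_B=\{b_1,\dots,b_r\}$ such that
$$d\Big(\pi,\sum_i\alpha_i\,p_i\otimes\delta_{b_i}\Big)<\eta.$$

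For constant rates, $\xi A=(\mu-\lambda)\xi$ and $\xi S=\rho\xi$. Hence $\mathcal F=\{\xi_0\}$, and (a) gives the known product form.

*Proof.* **(a)** Start $Z$ with distribution $\xi\otimes\delta_{k_0}$. Decompose the vector $P(X(t)=\cdot,\,Y(t)=k)$ according to the times and target environment states of the finitely many departures and $V$-jumps in $[0,t]$. Up to non-negative scalars:

- an interval of length $s$ between such events contributes $e^{sA}$ in a working state and $I$ in a blocking state;
- a departure contributes $S$;
- a $V$-jump contributes $I$.

So the conditional distribution of $X(t)$ given $Y(t)=k$ is a mixture of elements of $\mathcal F$. By ergodicity it converges in $\ell^1$ to $\pi_k$.

**(b)** We may assume that $p_i$ is proportional to $\xi W_i$ for a word $W_i$. For large $\gamma$ put $G=(I-A/(\gamma+r+\mu))^{-1}$. As $\gamma\to\infty$, we have $G\to I$ and $G^{\lceil\gamma t\rceil}\to e^{tA}$ in norm. So each $W_i$ is approximated arbitrarily well by a non-empty product $H_{i,1}\cdots H_{i,L_i}$ with factors in $\{G,GS\}$.

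Take working states $o$ and $(i,l)$ for $1\le l\le L_i$, and blocking states $b_i=(i,L_i+1)$. The rules are as follows.

- Every working state jumps at rate $1$ to each of the states $(i,1)$. A jump from a state to itself is ignored.
- If $H_{i,l}=G$, then $(i,l)$ jumps to $(i,l+1)$ at rate $\gamma$, and a departure sends it to $o$.
- If $H_{i,l}=GS$, then $(i,l)$ jumps to $o$ at rate $\gamma$, and a departure sends it to $(i,l+1)$.
- $R(o,o)=R(b_i,b_i)=1$, and $b_i$ jumps to $o$ at rate $\nu_i>0$.

The rates are bounded. The process is irreducible: $o$ can be reached from everywhere, the queue moves freely in $o$, and every branch can be followed if enough customers are present at its start.

Delete the blocking periods. The resulting process does not depend on the $\nu_i$, and its first coordinate is the queue without environment. Since $K_W$ is finite, it is positive recurrent, and its stationary vectors $x_k$ satisfy $\sum_{k\in K_W}x_k=\xi$. The balance equations for the state $(i,1)$ therefore read
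$$x_{(i,1)}\big((\gamma+r+\mu)I-A\big)=\xi .$$
For a working state $(i,l+1)$ the same equation holds with right side $\gamma x_{(i,l)}$ or $\mu x_{(i,l)}S$, according to whether $H_{i,l}$ is $G$ or $GS$.

We obtain a finite invariant measure of $Z$ by adding the vectors
$$x_{b_i}=c_i\nu_i^{-1}\,\xi H_{i,1}\cdots H_{i,L_i},$$
where $c_i>0$ does not depend on $\nu_1,\dots,\nu_r$. Choose the $\nu_i$ so that $\|x_{b_i}\|_1=\alpha_iT$, take $T$ large, and normalize. ∎

### 2.3 Main results

**Theorem 2.2.**

**(a)** Let $0<\kappa<\kappa_c$ and $\eta>0$. There is $\varepsilon=\varepsilon(\lambda,\mu,\kappa,\eta)>0$ with the following property. If $(\varepsilon_n)$ is non-increasing and
$$\varepsilon_n\le\min\Big(\varepsilon,\frac{\kappa}{(n+1)^2}\Big),\qquad n\in\mathbb N_0,\tag{2.2}$$
then $d(\pi_k,\xi_0)\le\eta$ for every admissible environment and every $k\in K$. In particular $d(\pi_X,\xi_0)\le\eta$ and $\Delta(\pi)\le2\eta$.

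**(b)** Suppose that $\varepsilon_n\to0$ and $\liminf n^2\varepsilon_n\ge\kappa_c$, and let $\eta>0$. There is a finite admissible environment with $\pi_X(0)>1-\eta$, and there is one with $\Delta(\pi)>\rho/2-\eta$.

**Corollary 2.3.** Let $\varepsilon_n=\kappa/(n+N)^2$ with $\kappa>0$. The supremum of $\Delta(\pi)$ over admissible environments tends to zero as $N\to\infty$ if and only if $\kappa<\kappa_c$.

**Theorem 2.4.** Fix $0<\varepsilon<1/\rho-1$, an integer $L\ge1$, and $\eta>0$. Let $\varepsilon_n=\varepsilon1_{[n=N]}$. For all sufficiently large $N$, each of the following holds for some finite admissible environment:
$$\text{(i) }\pi_X(0)>1-\eta,\qquad\text{(ii) }\bar\pi_X(L)>1-\eta,\qquad\text{(iii) }\Delta(\pi)>1-\eta.$$

*Remark 2.5.* The environments in the counterexamples cannot read the queue length. They react only to departures, as in [10]. They wait for a rare pattern of departures and then block for a long time. They depend on the arrival rates and the required accuracy, and we give no bound on their size. The negative results thus concern uniformity over environments, and not perturbations within one fixed environment.

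The corollary is immediate from Theorem 2.2. The next two sections prove the theorems.

## 3 Arrival rates below the threshold

We prove Theorem 2.2(a). The main step is to show that $p(x+1)/p(x)$ is never much below $\rho$ for $p\in\mathcal F$. For this we show that no departure record makes it likely that recent arrivals came much faster than rate $\mu$.

### 3.1 Arrivals given a departure record

Fix $0<\kappa<\kappa_c$ and $\eta\in(0,1)$. Choose $v_2>\mu$ close to $\mu$, and then an integer $k_0$, such that
$$8\kappa(1-\lambda/v_2)<1,\qquad\sum_{i=0}^{k_0}(\mu/v_2)^i\ge1/\eta.\tag{3.1}$$
Fix $\mu<v_1<v<v_2$ and put
$$c(s):=vs+s^{3/4}.$$
Choose $t_*\ge1$ with $c(s)+k_0\le v_2s$ for all $s\ge t_*$. We assume (2.2) with $\varepsilon$ small enough for Lemma 5.2 to apply. The constants in this section depend only on $\lambda,\mu,\kappa,v_1,v,v_2,t_*$.

Let $W$ be a word of duration $T$. Cut it $s$ time units before its end and write $W=W^sW_s$. The final piece $W_s$ has duration $s$ and includes any departures at the cut. Its number of departures $D(s)$ is non-decreasing and right continuous in $s$.

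Fix $x,y$ with $W(y,x)>0$. Normalize the weight (2.1) to a probability $P$ on paths from $y$ to $x$. If $J(s)$ is the number of arrivals in the last $s$ time units, the queue length at the cut is
$$n(s)=x+D(s)-J(s).$$
Assume for now that
$$T\ge t_*,\qquad x+D(T)\le c(T),\tag{3.2}$$
and let $\sigma$ be the smallest $s\in[t_*,T]$ with $x+D(s)\le c(s)$. Every path then satisfies $J(\sigma)\le c(\sigma)$. The next lemma carries this bound down to shorter time scales.

**Lemma 3.1.** There are constants $c_0>0$ and $s_0\ge t_*$ such that, whenever $s_0\le s\le\sigma/2$,
$$P\big(J(s)>c(s),\ J(2s)\le c(2s)\big)\le e^{-c_0\sqrt s}.$$

*Proof.* Put $j=\lfloor c(2s)\rfloor$ and $y^*=x+D(2s)-j$. By the definition of $\sigma$,
$$x+D(r)>c(r)\qquad\text{for }t_*\le r<2s.\tag{3.3}$$
In particular $y^*\ge0$.

On the event $J(2s)\le c(2s)$ we have $n(2s)\ge y^*$. The event $J(s)>c(s)$ says that $n(s)$ lies below a fixed level. By Lemma 5.1, the probability in question is therefore at most
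$$\Sigma/W_{2s}(y^*,x).$$
Here $\Sigma$ is the weight of those paths of $W_{2s}$ from $y^*$ to $x$ that have more than $c(s)$ arrivals in their second half. The denominator is shown below to be positive. Put
$$u=\frac j{2s},\qquad H=(\lambda/u)^je^{j-2\lambda s}.$$

*Upper bound for the numerator.* Let $\vartheta=s^{-1/4}/(16v_2)$. For large $s$ we have $\vartheta\le1$ and $ue^{\pm\vartheta}\in[v_1,v_2]$. Apply Lemma 5.2 with parameter $ue^{-\vartheta}$ to the first half and with $ue^{\vartheta}$ to the second. The paths with exactly $i$ arrivals in the second half have total weight at most
$$CH\exp\big(j(\cosh\vartheta-1)-\vartheta(2i-j)\big).$$
If $i>c(s)$, then $2i-j>2c(s)-c(2s)\ge s^{3/4}/4$. Also $j(\cosh\vartheta-1)\le2v_2s\vartheta^2$. Summing over $i$ gives
$$\Sigma\le CsH\exp\big(-\sqrt s/(128v_2)\big).\tag{3.4}$$

*Lower bound for the denominator.* Measure time backwards from the end. Divide $[t_*,2s)$ into $j$ equal cells and place all $j$ arrivals in them. Require that, for every $i$, the first $i$ cells contain at most $i$ arrivals.

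By the usual cycle argument, some cyclic rotation of any vector of cell counts meets this requirement: start just after a maximum of the partial sums of (count minus one). So the permitted arrival times have volume at least $(2s-t_*)^j/(j\cdot j!)$.

For such a configuration and $t_*\le r<2s$, we have $J(r)\le1+r\,c(2s)/(2s)$. By (3.3),
$$n(r)+1>b(r):=r^{3/4}-r(2s)^{-1/4}>0.$$
For $r<t_*$ we have $n(r)=x+D(r)\ge0$. So the path stays non-negative.

For $r\le s$ we have $b(r)\ge r^{3/4}/C$. For $s\le r\le2s$, concavity gives $b(r)\ge s^{-1/4}(2s-r)/C$. Hence (2.2) yields
$$\int_0^{2s}\varepsilon_{n(r)}\,dr\le\kappa t_*+\kappa\int_{t_*}^{2s}\min(1,b(r)^{-2})\,dr\le Cs^{1/4}.$$
Each of these paths thus has weight at least $\lambda^j\exp(-2\lambda s-Cs^{1/4})$. Stirling's formula and $(1-t_*/(2s))^j\ge1/C$ give
$$W_{2s}(y^*,x)\ge C^{-1}s^{-3/2}H\exp(-Cs^{1/4}).$$
Together with (3.4) this proves the lemma. ∎

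### 3.2 Proof of Theorem 2.2(a)

Increase $s_0$ so that $\sum_{l\ge0}\exp(-c_0\sqrt{2^ls_0})\le\eta$. Then decrease $\varepsilon$ so that
$$e^{-2\lambda\varepsilon s_0}(1+\varepsilon)^{-2v_2s_0}\ge1-\eta.\tag{3.5}$$

**(I) Words that satisfy (3.2).** If $\sigma<2s_0$, put $t=\sigma$. Otherwise halve $\sigma$ repeatedly until a value $t\in[s_0,2s_0)$ is reached. In both cases $t_*\le t<2s_0$. Since $J(\sigma)\le c(\sigma)$, Lemma 3.1 and a union bound give $P(J(t)>c(t))\le\eta$. Therefore
$$(1-\eta)W(y,x)\le\sum_{n:\ 0\le x+D(t)-n\le c(t)}W^t(y,n)\,W_t(n,x).\tag{3.6}$$

Fix $n$ in this sum and put $j=x+D(t)-n$. Let $\Pi_t$ be Poisson with mean $\mu t$. Since $j+k_0\le v_2t$,
$$P(\Pi_t=j+i)\ge(\mu/v_2)^iP(\Pi_t=j),\qquad0\le i\le k_0.$$
By (3.1) it follows that $P(\Pi_t\ge j+1)\ge(1-\eta)P(\Pi_t\ge j)$.

Let $W_t^\circ$ be the word $W_t$ with all $\varepsilon_i$ replaced by zero. Lemma 5.3 gives
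$$W_t^\circ(n,x+1)\ge(1-\eta)\rho\,W_t^\circ(n,x).$$
From (2.1),
$$W_t(n,x+1)\ge e^{-\lambda\varepsilon t}W_t^\circ(n,x+1),\qquad W_t(n,x)\le(1+\varepsilon)^jW_t^\circ(n,x).$$
Combining these with (3.5) and (3.6), we obtain
$$W(y,x+1)\ge(1-\eta)^3\rho\,W(y,x).\tag{3.7}$$
This also holds trivially when $W(y,x)=0$.

**(II) Arbitrary words.** Fix any word $W$ and any $x$. Run the stationary queue without environment for a time $T'$, and decompose according to its departure times. This writes $\xi$ as an integral of non-negative multiples of vectors $\xi W'$, where $W'$ has duration $T'$.

The number of departures is stochastically at most $\Pi_{T'}$. So the words $W'$ with more than $v_1T'$ departures contribute a vector whose norm tends to zero as $T'\to\infty$. For all other $W'$, the word $W'W$ satisfies (3.2) once $T'$ is large. Apply (3.7) to these words and let $T'\to\infty$. This gives
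$$p(x+1)\ge(1-\eta)^3\rho\,p(x)$$
for $p=\xi W$, and hence for all $p\in\mathcal F$.

**(III) Conclusion.** By Lemma 5.4, every $p\in\mathcal F$ has $p(0)\ge1-\rho(1+\varepsilon)$, which we may assume is positive. Therefore
$$p(n)\ge\big(1-\rho(1+\varepsilon)\big)\big((1-\eta)^3\rho\big)^n .$$
The same bound holds for $\xi_0$, and for every $\pi_k$ by Proposition 2.1(a). Thus
$$d(\pi_k,\xi_0)\le1-\frac{1-\rho(1+\varepsilon)}{1-(1-\eta)^3\rho}.$$
The right side is as small as we wish if first $\eta$ and then $\varepsilon$ are chosen small. ∎

## 4 Counterexamples from periodic departures

### 4.1 Changing the decay rate

In this section $\lambda(n)\to\lambda$ as $|n|\to\infty$. We treat two settings together.

- *Half line.* The setting is that of Section 2, with $\mathcal B=\ell^1(\mathbb N_0)$ and $y_0=0$.
- *Whole line.* The index set is $\mathbb Z$, and
$$\lambda(n)=\lambda(1+\varepsilon1_{[n=0]}),\qquad\xi(n)=\rho^n(1+\varepsilon1_{[n>0]}).$$
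There is no boundary: $(pA)(n)=\lambda(n-1)p(n-1)-\lambda(n)p(n)$ and $(pS)(n)=p(n+1)$. For a fixed $y_0\in(0,\rho)$, the space $\mathcal B$ has the norm
$$\|p\|=\sum_{n\ge0}|p(n)|+\sum_{n<0}y_0^{|n|}|p(n)|.$$

In both settings $A$ and $S$ are bounded on $\mathcal B$, and $e_y\in\mathcal B$ for $y_0<y<1$. Let $\mathcal C$ be the closure in $\mathcal B$ of the non-negative multiples of the vectors $\xi W$. It is invariant under words. The set of attainable decay rates is
$$\mathcal Y:=\{y\in(y_0,1):\ p\le Ce_y\text{ for some }C\text{ and some non-zero }p\in\mathcal C\}.$$

For $0<a<1$ put
$$M_a:=e^{(a/\lambda)A}S,\qquad g_a(y):=y\,e^{a(1/y-1)}.$$
Thus $M_a$ is one period of a departure train with spacing $a/\lambda$.

**Lemma 4.1.** Let $y,z\in(y_0,1)$, and let $p\in\mathcal C$ satisfy $p\le Ce_z$. If
$$\limsup_k\|pM_a^k\|^{1/k}>\max(g_a(y),g_a(z)),$$
then $y\in\mathcal Y$.

*Proof.* Choose $\gamma<\gamma'$ strictly between the two sides. By (2.1), $M_a(n+1-j,n)$ is at most $C^{j+1}/j!$. For fixed $j$ it tends to $e^{-a}a^j/j!$ as $|n|\to\infty$. So $(e_yM_a)(n)/y^n\to g_a(y)$, and likewise for $z$. Hence, outside a finite non-empty set $F$,
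$$e_yM_a\le\gamma e_y,\qquad e_zM_a\le\gamma e_z.$$

Put $p_k=pM_a^k$, $m_k=\max_Fp_k$ and $C'=\max_{n\in F}y^{-n}$. By induction on $k$,
$$p_k\le C\gamma^ke_z+C'\sum_{i=0}^km_i\gamma^{k-i}e_y.\tag{4.1}$$
Indeed, on $F$ the term $i=k$ suffices, and off $F$ we apply $M_a$ to the bound for $k-1$.

If $m_k/\gamma'^k$ were bounded, (4.1) would give $\|p_k\|=O(\gamma'^k)$, contrary to the choice of $\gamma'$. So $m_k/\gamma'^k$ tends to infinity along its record times. At these times $m_i\le m_k\gamma'^{\,i-k}$ for all $i\le k$, and therefore
$$p_k/m_k\le o(1)\,e_z+\frac{C'}{1-\gamma/\gamma'}\,e_y.$$
A subsequence converges entrywise, and by dominated convergence also in $\mathcal B$. Its limit lies in $\mathcal C$, has maximum one on $F$, and is bounded by a multiple of $e_y$. ∎

We call $a$ *pinning* if, for some $n$,
$$\Gamma:=\limsup_k\|\delta_nM_a^k\|^{1/k}>g_a(a).$$

**Corollary 4.2.** Suppose that every point of an open interval $I\subset(y_0,1)$ is pinning, and that $I$ meets $\mathcal Y$. Then $I\subset\mathcal Y$.

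*Proof.* Let $a\in I$. Since $M_a(n,n')>0$ whenever $n'\ge n-1$, every non-zero $p\ge0$ satisfies $\limsup_k\|pM_a^k\|^{1/k}\ge\Gamma$. By Lemma 4.1, the neighbourhood $\{y\in I:g_a(y)<\Gamma\}$ of $a$ is either contained in $\mathcal Y$ or disjoint from it. Now use that $I$ is connected. ∎

We next convert decay rates into queue length distributions. If $\bar p(h)>0$, define a probability on $\mathbb N_0$ by
$$p^{[h]}(n):=p(h+n)/\bar p(h).$$
Suppose that $0\le p\le Ce_y$ and $p\ne0$, so that $\bar p(h)=O(y^h)$ uniformly in $h$. Then
$$\text{for each }\beta>y\text{ there is }h\text{ with }p^{[h]}(0)>1-\beta.\tag{4.2}$$
Otherwise $\bar p(h+1)\ge\beta\bar p(h)$ for all $h$, which contradicts the bound as $h\to\infty$. On the whole line we have in addition:
$$\text{for each }0<\beta<y^L\text{ there is }h\text{ with }\sum_{n\ge L}p^{[h]}(n)>\beta.\tag{4.3}$$
Otherwise $\bar p(h)\le\beta^k\bar p(h-kL)\to0$ as $k\to\infty$, for every $h$.

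### 4.2 Arrival rates at and above the threshold

We work on the half line, with $\varepsilon_n\to0$.

**Lemma 4.3.** If $(1-a)\liminf n^2\varepsilon_n>1/8$, then $a$ is pinning.

*Proof.* Choose $\kappa<\liminf n^2\varepsilon_n$ and $\omega>0$ with $2\kappa(1-a)=\frac14+\omega^2$.

Drop the term containing $\mu$ from (2.1). This bounds $\|\delta_nM_a^k\|$ from below by the probability that a birth process with rates $\lambda(\cdot)$, lowered by one at the end of each period, stays non-negative for $k$ periods. By the usual coupling, this probability can only decrease when the birth rates are lowered. So we replace $\varepsilon_n$ by $\kappa/n^2$ for large $n$ and by zero otherwise. Let $M'$ be the resulting substochastic matrix for one period. For large $n$ and all $j\ge0$,
$$M'(n,n+j-1)\ge e^{-a}\frac{a^j}{j!}\,\chi_j,$$
where
$$\chi_j:=\Big(1+\frac{j\kappa}{(n+j)^2}\Big)\Big(1-\frac{a\kappa}{n^2}\Big)=1+\frac{\kappa(j-a)}{n^2}+O\Big(\frac{1+j^2}{n^3}\Big).$$

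On the interval $I=\{x>0:|\omega\log x|\le2\pi/3\}$ put
$$f(x)=\sqrt x\,\big(\cos(\omega\log x)+\tfrac12\big).$$
This function is positive inside $I$ and has simple zeros at the endpoints. Extend it to a bounded function on $\mathbb R$ that has three bounded derivatives and is non-positive outside $I$. On $I$,
$$\tfrac12f''(x)+\kappa(1-a)f(x)/x^2=\tfrac14\omega^2x^{-3/2}>0.$$

For large $\Lambda$ let $\psi(n)=a^{-n}\max(f(n/\Lambda),0)$, regarded as a column vector. Let $J$ be Poisson with mean one. Taylor's formula gives, uniformly for $x=n/\Lambda\in I$,
$$\frac{a^n(M'\psi)(n)}{g_a(a)}\ge E\Big[\chi_J\,f\Big(x+\frac{J-1}\Lambda\Big)\Big]=f(x)+\frac{\omega^2x^{-3/2}}{4\Lambda^2}+O(\Lambda^{-3}).$$
For $\Lambda$ large enough, it follows that $M'\psi\ge\Gamma\psi$ with some $\Gamma>g_a(a)$. Since $\psi$ is bounded, $\|\delta_nM'^k\|\ge\Gamma^k\psi(n)/\max\psi$. ∎

The next lemma supplies a starting point below $\rho$. It is what allows equality in Theorem 2.2(b).

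**Lemma 4.4.** If some $\varepsilon_n$ is positive, then $\mathcal Y$ contains a point below $\rho$.

*Proof.* Let $\rho<a<1$ and $\tau=a/\lambda$. In terms of $h(n)=p(n)/\xi(n)$, the operator $S$ maps $h$ to $(\lambda(n)/\mu)h(n+1)$, and $A$ maps $h$ to
$$\mu\big(h(\max(n-1,0))-h(n)\big)+(\mu-\lambda(n))h(n).$$
Let $Q$ be a $D/M/1$ queue with service rate $\mu$, arrivals at $0,\tau,2\tau,\dots$, and $Q(0-)=0$. The Feynman–Kac formula gives
$$(\xi M_a^k)(0)=\xi(0)\,g_a(\rho)^k\,E\exp\Big(\sum_{i=0}^{k-1}\log(1+\varepsilon_{Q(i\tau-)})-\lambda\int_0^{k\tau}\varepsilon_{Q(s)}\,ds\Big).$$

This queue has load $b=\rho/a<1$. Let $\zeta\in(0,1)$ solve $\zeta=e^{-(1-\zeta)/b}$. The classical $GI/M/1$ formulas [1] say that its limiting distribution just before arrivals is $\alpha_n=(1-\zeta)\zeta^n$, and that its time average distribution is $m_0=1-b$, $m_n=b\alpha_{n-1}$. Since $b=(1-\zeta)/\log(1/\zeta)\ge\zeta$, we have $m_n\le\alpha_n/\zeta$ for all $n$. Also $\log(1+\varepsilon_n)\ge\varepsilon_n\lambda/\bar\lambda$. Jensen's inequality yields
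$$\liminf_k\frac1k\log\frac{\|\xi M_a^k\|}{g_a(\rho)^k}\ \ge\ \sum_n\big(\alpha_n\log(1+\varepsilon_n)-am_n\varepsilon_n\big)\ \ge\ \Big(\frac\lambda{\bar\lambda}-\frac a\zeta\Big)\sum_n\alpha_n\varepsilon_n.$$

As $a\downarrow\rho$ we have $\zeta\to1$, and $\lambda/\bar\lambda>\rho$. So the right side is positive for some $a$. Moreover $\xi\le Ce_z$ for every $z>\rho$. Apply Lemma 4.1 with $p=\xi$ and with $y<\rho<z$ both close to $\rho$. ∎

*Proof of Theorem 2.2(b).* Every $a\in(0,\rho)$ satisfies $(1-a)\kappa_c>1/8$ and is therefore pinning by Lemma 4.3. Lemma 4.4 and Corollary 4.2 give $(0,\rho)\subset\mathcal Y$.

For $p\in\mathcal C$, the distribution $p^{[h]}$ is the normalization of $pS^h$, so it lies in $\mathcal F$. Since $\mathcal F$ is closed, (4.2) shows that $\delta_0\in\mathcal F$. Proposition 2.1(b) with $r=1$ gives the first assertion.

For the second, take $p_1=\delta_0$ and $p_2=\xi$ with equal weights. The functional $\Delta$ is Lipschitz in total variation, so $\Delta(\pi)$ can be made arbitrarily close to
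$$\tfrac12d(\delta_0,\xi)=\tfrac12(1-\xi(0))\ge\rho/2.\qquad∎$$

### 4.3 One raised arrival rate

**Lemma 4.5.** On the whole line, every $a\in(0,1)$ is pinning.

*Proof.* Consider the process on $\mathbb Z$ that steps up from $n$ at rate $\lambda(n)/a$ and steps down at the end of each period of length $a/\lambda$. Let $X_k$ be its position after $k$ periods, and let $\ell_k$ be the time it has spent at $0$ by then. Comparing path weights gives
$$M_a^k(-1,-1)=g_a(a)^k\,E_{-1}\big[e^{\gamma\ell_k};\,X_k=-1\big],\qquad\gamma:=\lambda\varepsilon(1/a-1)>0.$$

Until it hits $0$, the process agrees with one whose increments over periods are independent and distributed as Poisson$(1)-1$. That random walk oscillates, and all individual jumps have size one. So $0$ is hit almost surely from any state. After each visit, the process stays at $0$ until the end of the period with probability at least $e^{-(1+\varepsilon)}$, and it then moves to $-1$. Hence $T=\min\{k\ge1:X_k=-1\}$ is almost surely finite.

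Since $\ell_T>0$ with positive probability, there is $s<1$ with $E_{-1}[s^Te^{\gamma\ell_T}]>1$. Decomposing at successive returns to $-1$ shows that
$$\sum_ks^kM_a^k(-1,-1)/g_a(a)^k=\infty .$$
So $\Gamma\ge g_a(a)/s$. ∎

*Proof of Theorem 2.4.* On the whole line $\xi\le(1+\varepsilon)e_\rho$, so $\rho\in\mathcal Y$. Lemma 4.5 and Corollary 4.2 give $\mathcal Y=(y_0,1)$, for every choice of $y_0$.

We transfer this to the queue with the raised rate at $N$, whose objects carry the subscript $N$. Let $W$ be a word with $m<N$ departures. Then
$$(\xi_NW_N)(n)=\text{const}\cdot(\xi W)(n-N),\qquad n\ge0.\tag{4.4}$$
To see this, note that after $i\le m$ departures the vector $q$ on the whole line is still proportional to $\rho^n$ on $n<-i$. The inflow into the site $-N$ is therefore $\lambda q(-N-1)=\mu q(-N)$. This is exactly the boundary term of $A$ on the half line, so the two evolutions agree.

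Let $p\in\mathcal C$ with $\bar p(h)>0$. Approximate $p$ by a multiple of some $\xi W$, use (4.4), and append $N+h$ departures. This shows that the distance from $p^{[h]}$ to $\mathcal F_N$ tends to zero as $N\to\infty$.

Assertion (i) now follows from Proposition 2.1(b) and (4.2), with $y_0$ and $y$ small. Assertion (ii) follows in the same way from (4.3), with $y$ close to one.

For (iii), fix $r>3/\eta$. Applying (4.3) with successively larger levels, choose distributions $p_1,\dots,p_r$ of the form $p^{[h]}$ and disjoint finite intervals $I_1,\dots,I_r$ with $p_i(I_i)>1-\eta/3$. Put $\Omega=\bigcup_iI_i\times\{b_i\}$. For large $N$, Proposition 2.1(b) with equal weights gives an environment with $\pi(\Omega)>1-\eta/2$ and $\theta(b_i)<\eta/2$ for all $i$. Then
$$(\pi_X\otimes\theta)(\Omega)=\sum_i\pi_X(I_i)\theta(b_i)<\eta/2,$$
and so $\Delta(\pi)>1-\eta$. ∎

## 5 Useful lemmata

All words in this section are on the half line.

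For non-negative vectors write $p\preceq q$ if $q(x)p(x')\le q(x')p(x)$ whenever $x<x'$. This is the likelihood ratio order. A non-negative matrix is TP$_2$ if all its $2\times2$ minors are non-negative. We use these standard facts [8, 9]:

- Products and entrywise limits of TP$_2$ matrices are TP$_2$.
- TP$_2$ matrices preserve $\preceq$, and convolution with a Poisson distribution is TP$_2$.
- For probability vectors, $\preceq$ implies the stochastic order.

**Lemma 5.1.** Let $W',W''$ be words and fix $x$. The distribution of $n$ proportional to $W'(y,n)W''(n,x)$ is stochastically non-decreasing in $y$, among the $y$ for which it is defined.

*Proof.* For small $h>0$ the matrix $I+hA$ is non-negative and bidiagonal, hence TP$_2$. The matrix $S$ is TP$_2$ as well. So $e^{tA}$ and all words are TP$_2$, and the rows of $W'$ increase in the order $\preceq$. Multiplying them by the common function $W''(\cdot,x)$ preserves this order. ∎

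The next lemma is where the threshold enters the upper bound. Its constant does not depend on the word.

**Lemma 5.2.** Let $\mu<v_1<v_2$ and $8\kappa(1-\lambda/v_2)<1$. There are $C$ and $\varepsilon^*>0$ such that, if (2.2) holds with $\varepsilon\le\varepsilon^*$, then every word $W$ with $m$ departures and duration $t$ satisfies
$$W(y,x)\le C\,(\lambda/u)^{x+m-y}\,e^{(u-\lambda)t}\qquad\text{for all }x,y\in\mathbb N_0,\ u\in[v_1,v_2].$$

*Proof.* Put $z=\lambda/u$ and $\beta=\mu/u\le\mu/v_1<1$. Apply the factors of $W$ successively to $\delta_y$, and write the current vector as $z^nf(n)$ with $f\in\ell^2(\mathbb N_0)$.

In this proof operators act on the left, and norms are those of $\ell^2$. Let $(Uf)(n)=f(n+1)$, let $P_0$ be the projection onto coordinate $0$, and let $\mathcal E=\operatorname{diag}(\varepsilon_n)$. A departure replaces $f$ by $zUf$. Between departures,
$$f'=(uU^*-\lambda+\mu P_0)f+(uU^*-\lambda)\mathcal Ef.$$

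We remove the boundary term by the standard device of a first order intertwining. Put $B=I-\beta U$ and $h=Bf$. From $UU^*=I$, $U^*U=I-P_0$ and $UP_0=0$ we get
$$B(uU^*+\mu P_0)=uU^*B.$$
So a departure replaces $h$ by $zUh$, and between departures
$$h'=(uU^*-\lambda)h+B(uU^*-\lambda)\mathcal Ef.$$
With $\nabla=I-U^*$ this gives
$$\frac12\frac{d}{dt}\|h\|^2=(u-\lambda)\|h\|^2-\frac u2\|\nabla h\|^2+\big\langle(uU-\lambda)B^*h,\ \mathcal Ef\big\rangle.\tag{5.1}$$

Since $B^*=(1-\beta)I+\beta\nabla$ and $U-I=U\nabla$, we have
$$(uU-\lambda)B^*h=(1-\beta)(u-\lambda)h+r_1,\qquad f=\frac h{1-\beta}+r_2,$$
where
$$r_1=(1-\beta)uU\nabla h+\beta(uU-\lambda)\nabla h,\qquad r_2=\frac\beta{1-\beta}B^{-1}U\nabla h.$$
Both remainders have norm at most $C\|\nabla h\|$.

Hardy's inequality [7, Theorem 326] states that
$$\sum_{n\ge0}\frac{h(n)^2}{(n+1)^2}\le4\|\nabla h\|^2.$$
With (2.2) it yields $\langle h,\mathcal Eh\rangle\le4\kappa\|\nabla h\|^2$ and $\|\mathcal Eh\|^2\le4\kappa\varepsilon\|\nabla h\|^2$. Also $\|\mathcal E\|\le\varepsilon$. For $\varepsilon\le1$, the last term of (5.1) is therefore at most
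$$\big(4\kappa(u-\lambda)+C\sqrt\varepsilon\big)\|\nabla h\|^2.$$
Since $8\kappa(1-\lambda/v_2)<1$, this is at most $\frac u2\|\nabla h\|^2$ for small $\varepsilon$, uniformly in $u\in[v_1,v_2]$.

So $\|h\|$ grows at exponential rate at most $u-\lambda$ between departures, and each departure multiplies it by at most $z$. Initially $\|h\|\le2z^{-y}$. At the end, $W(y,x)=z^xf(x)\le z^x\|h\|/(1-\beta)$. ∎

**Lemma 5.3.** Let all $\varepsilon_n$ be zero. Let $W$ have $m$ departures and duration $t$, let $\Pi_t$ be Poisson with mean $\mu t$, and put $j=x+m-n$. Then
$$W(n,x+1)\,P(\Pi_t\ge j)\ \ge\ \rho\,W(n,x)\,P(\Pi_t\ge j+1).$$

*Proof.* By continuity we may assume that all $t_i$ are positive. For an initial piece $W'$ of $W$, with $m'$ departures and duration $t'$, define functions on $\mathbb Z$ by
$$h(x)=\rho^{-x}W'(n,x)\ \ (x\ge0),\qquad h(x)=h(0)\ \ (x<0),\qquad\varphi(x)=P(\Pi_{t'}\ge x+m'-n).$$
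We show that $\varphi\preceq h$ throughout. For the empty piece this is immediate.

A factor $e^{sA}$ convolves both $h$ and $\varphi$ with the law of $\Pi_s$, and multiplies $h$ by $e^{(\mu-\lambda)s}$. This preserves the order. After the first such factor, $\varphi$ is positive, and the order says that $h/\varphi$ is non-decreasing.

A factor $S$ shifts both functions on $x\ge0$ and multiplies $h$ by $\rho$. So the new ratio $h/\varphi$ is non-decreasing on $x\ge0$. It is also non-decreasing on $x\le0$, where $h$ is constant and $\varphi$ is non-increasing.

For $W'=W$, the relation $\varphi\preceq h$ gives the assertion. ∎

**Lemma 5.4.** If $\lambda(n)$ is non-increasing, then $p(0)\ge1-\lambda(0)/\mu$ for all $p\in\mathcal F$.

*Proof.* Put $r=\lambda(0)/\mu$ and $f_n=r\bar p(n)-\bar p(n+1)$. For $p=\xi$ all $f_n$ are non-negative, and $S$ preserves this property. Along $p'=pA$ we have $f_0'=0$. For $n\ge1$,
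$$f_n'=r\lambda(n-1)p(n-1)-\lambda(n)p(n)\ \ge\ \lambda(n)\big(rp(n-1)-p(n)\big)=\lambda(n)(f_{n-1}-f_n).$$
By induction on $n$, all $f_n$ stay non-negative. The inequality $f_0\ge0$ is the assertion. ∎
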